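# Softmax Value Iteration Can Roughen Concave Optimization Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Cai and Huang bound the sup-norm error of softmax value iteration in continuous action spaces, and report experiments in which the softmax operator smooths the actor's optimization landscape. We show that their bound cannot be upgraded to a smoothing guarantee, even for convex control problems, on which max and log-sum-exp backups always give concave landscapes. Let the actions lie in $[0,1]^d$, with discount factor $\gamma\ge0.9$ and inverse temperature $\beta$. For every continuous concave $q$ and every continuous $F$ of size at most a constant times $d/((1-\gamma)\beta)$, we construct a convex problem whose softmax landscape at the initial state is exactly $q+F$ plus a constant, although its true landscape is almost $q$. This size is optimal up to a logarithmic factor. The cause is that the linearized backup amplifies certain spatial frequencies, and for a family of integrator problems the amplification factor gives a sharp threshold. We also construct a single problem whose landscape is nowhere differentiable, with dense local maxima, at every $\beta$ above this threshold. The backups are exact, and the constructions use countably many exogenous modes and finite but unbounded horizons.

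## 1 Introduction

In DDPG [2] and TD3 [3], the actor follows the gradient of the critic with respect to the action. A critic with accurate values is therefore not enough. The shape of $a\mapsto Q(s,a)$, which we call the *landscape*, decides where the actor ends up.

The SD2 and SD3 algorithms of Pan, Cai and Huang [1] train the critic with the Boltzmann softmax operator. Two arguments in [1] support this choice. The first is a theorem that bounds the sup-norm error of softmax value iteration. The second is an experiment in which the operator smooths the landscape and helps the actor avoid a poor solution. It is natural to ask whether the theorem can be strengthened to explain the experiment, by controlling gradients, a modulus of continuity, or the number of local optima.

In this paper, we answer this question negatively for problems with affine dynamics and concave rewards. Their true landscapes are concave, so any spurious optimum is created by the backup.

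We first linearize the softmax backup around a control cost and obtain a Fourier multiplier, whose largest modulus we call the gain $G$. On a compact convex action set, every convex cost has $G>1$ after a suitable linear term is added (Theorem 1). For a family of integrator problems, we then show that $\gamma G=1$ is a sharp threshold (Theorem 2). Below it, small terminal rewards have a small effect on the slope of the landscape. Above it, arbitrarily small concave terminal rewards can add any continuous function from a fixed sup-norm ball.

Next, for $\gamma\ge0.9$ and actions in $[0,1]^d$, we enlarge this ball to radius $\Omega(d/((1-\gamma)\beta))$, which matches the error bound up to a logarithm (Theorem 3). Within that radius, continuity is the only property that a softmax landscape must have. Finally, we give one problem on which, at every $\beta$ with $\gamma G>1$, no continuous ascent path can move the relevant action coordinate at all (Theorem 4).

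In all our examples softmax value iteration converges to a unique fixed point, so the effect is distinct from the known multiplicity of fixed points [6]. The results concern exact critics and the landscape at the initial state. They do not contradict the experiments in [1].

## 2 Preliminaries

The action set $\mathcal A\subset\mathbb R^d$ is compact and convex with nonempty interior, $\gamma\in(0,1)$, and $\beta>0$. For bounded measurable $h$ on $\mathcal A$, let

$$\operatorname{sm}_\beta(h)=\int_{\mathcal A}h\,\pi_h\,da,\qquad \pi_h=\frac{e^{\beta h}}{\int_{\mathcal A}e^{\beta h}\,da}.$$

This operator lies between $\inf h$ and $\sup h$, and it commutes with adding constants. On a product action set it is additive over functions of separate coordinates. Its derivative at $h$ is integration against

$$k_h=\pi_h\cdot\big(1+\beta(h-\operatorname{sm}_\beta h)\big),\tag{1}$$

so it is Lipschitz on bounded sets in the sup norm. Softmax value iteration is

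$$Q_{t+1}(s,a)=r(s,a)+\gamma\,\mathbb E\,V_t(s'),\qquad V_{t+1}(s)=\operatorname{sm}_\beta Q_{t+1}(s,\cdot).$$

**Convex control problems.** A state is a pair $(\ell,z)$. The label $\ell$ follows a countable Markov chain that is independent of $z$ and of the actions. The vector $z$ lies in a compact convex set that depends on $\ell$. Given the current and next labels, $z'$ is an affine function of $(z,a)$ plus independent noise. Rewards are uniformly bounded, and for each label they are continuous and jointly concave in $(z,a)$. All our problems are *episodic*: every label path whose transitions have positive probability reaches a terminal label, which is a single absorbing state with zero reward.

**Lemma 1.** *In an episodic convex control problem, softmax value iteration has a unique bounded fixed point $(Q_\beta,V_\beta)$. It is continuous at each label, and the iterates converge to it from every bounded measurable $V_0$, uniformly at each label. If softmax is replaced by max or log-sum-exp, the fixed point is concave in $(z,a)$.*

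The proof is in Appendix A.1. We write $Q^*$ for the fixed point under max.

For comparison, call a backup $B$ *non-expansive* if $|Bh-Bh'|\le\|h-h'\|_\infty$, where $B$ may depend on the label. Denote its fixed point by $Q^B$. Examples are max, the log-sum-exp of SAC [4], and the single-critic DDPG and TD3 targets for an actor that depends only on the label.

**Steering problems.** Fix a continuous convex cost $c$ on $\mathcal A$ and a continuous concave function $q$. A *steering problem* runs as follows.

1. At the initial state $s_0$, the action $a$ earns $q(a)$ and is stored as $x=a$. A position $y\in\mathbb R^d$ is set to $0$, and a mode $j$ is drawn from a fixed countable distribution.
2. For $n_j$ steps, the action $a$ earns $-c(a)$ and moves the position to $y'=a-y$. The value of $x$ does not change.
3. A last step pays a concave reward $g_j(x,y)$, and the episode ends.

Up to alternating signs, $y$ is an integrator. The problem is *$\varepsilon$-small* if every $g_j$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz. In that case, backward induction shows that $Q^B(s_0,\cdot)-q$ is $\varepsilon$-Lipschitz for every non-expansive $B$.

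## 3 Analysis of the Gain of the Softmax Operator

In this section, we study how one backup responds to a small ripple in the next value function. By Eq. (1), a ripple of frequency $\xi$ is multiplied by $\gamma m(\xi)$, where

$$m(\xi)=\int_{\mathcal A}k_{-c}(a)\,e^{i\xi\cdot a}\,da .$$

We define the *gain* as $G(c,\beta)=\sup_\xi|m(\xi)|$. Since $m(0)=1$, the gain is at least $1$. A backup that averages with nonnegative weights has gain exactly $1$, but $k_{-c}$ can be negative on poor actions. Theorem 1 shows that this leads to amplification. Its proof is in Appendix A.2.

**Theorem 1.**

*(a) Fix $\mathcal A$, $c$ and $\beta$, and let $c_\theta(a)=c(a)-\theta a_1/\beta$. Let $m_\theta$ be the multiplier of $c_\theta$, and let $H(\theta)$ be the differential entropy of $\pi_{-c_\theta}$. Then, as $t\to0$,*

$$|m_\theta(t,0,\dots,0)|^2=1+t^2\,\frac{(e^{H})''(\theta)}{e^{H(\theta)}}+O(t^3).$$

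*Moreover, $G(c_\theta,\beta)>1$ for some $\theta\in\mathbb R$.*

*(b) For $\mathcal A=[0,1]^d$ and $c(a)=\sum_i a_i$,*

$$\liminf_{\beta\to\infty}G(c,\beta)^2\ \ge\ \frac{(d+1)^{d+1}}{(d+2)^d}\ >\ \frac{d+2}{e}.$$

**Remark.** For the cost in (b), $\gamma G>1$ holds for all large $\beta$ when $d=1$ and $\gamma>\sqrt3/2$. It also holds for any $\gamma$ once $d+2\ge e/\gamma^2$. In contrast, $G=1$ whenever $\beta(\max c-\min c)\le1$, because the kernel is then nonnegative.

## 4 The Softmax Operator and the Actor's Landscape

We begin with an example in closed form, and then turn to the general constructions.

### 4.1 Two Steps Suffice to Create a Trap

Let $\mathcal A=[0,1]$. The first action $x$ earns $\gamma x/16$. The second action $a$ earns $-a-(a-x)_+$, and the episode ends. The second reward is concave and nondecreasing in $x$, so every monotone backup gives a strictly increasing landscape. In particular, $Q^*(s_0,x)=\gamma x/16$.

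At the second step, the partition function is $Z=(2-e^{-\beta x}-e^{-\beta(2-x)})/(2\beta)$, and the softmax value is $\partial_\beta\ln Z$. Hence, for fixed $t\ge0$,

$$1+\frac\beta\gamma\,Q_\beta(s_0,t/\beta)\ \longrightarrow\ \frac t{16}+\frac t{2e^t-1}\qquad(\beta\to\infty).$$

At $t=0,1,3$, the limit is $0$, $0.287\ldots$ and $0.264\ldots$. So for all large $\beta$, a continuous ascent path that starts at $x=0$ never passes $3/\beta$. Its return stays below $3\gamma/(16\beta)$, while the optimum is $\gamma/16$.

### 4.2 The Gain Gives a Sharp Threshold

Theorem 2 shows that, above the threshold, the backup can create a landscape of any shape. The proof is in Appendix B.

**Theorem 2.** *Fix $\mathcal A$, $c$, $\beta$ and $\gamma$, and let $G=G(c,\beta)$.*

*(a) If $\gamma G>1$, there is $\delta>0$ with the following property. For every continuous concave $q$, every $\varepsilon>0$, and every continuous $F$ on $\mathcal A$ with $\|F\|_\infty\le\delta$, some $\varepsilon$-small steering problem satisfies*

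$$Q_\beta(s_0,\cdot)=q+F+\text{const}.$$

*(b) If $\gamma G<1$, there are $\varepsilon_0>0$ and $C$ such that $Q_\beta(s_0,\cdot)-q$ is $C\varepsilon$-Lipschitz in every $\varepsilon$-small steering problem with $\varepsilon\le\varepsilon_0$.*

The idea of (a) is to write the terminal reward as a very small ripple in $y$ plus a slowly varying term that makes the sum concave. The amplitude of the ripple encodes $F(x)$. Repeated backups amplify the ripple exponentially and damp the slowly varying term, so only $F$ remains.

### 4.3 The Whole Error Bound Can Take Any Shape

We first record the error bound in a form suited to convex problems. It is a variant of [1, Theorem 2], and we claim no novelty for it.

**Proposition 1.** *In an episodic convex control problem, suppose that $Q^*(s,\cdot)$ has oscillation at most $W$ at every state. Then*

$$0\le Q^*-Q_\beta\le\frac{\gamma d}{(1-\gamma)\beta}\Big(1+\ln\max\{1,\beta W/d\}\Big).$$

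Thus every softmax landscape is a concave function plus a continuous error of this size. Our main result is the converse, up to a constant and the logarithm. Both proofs are in Appendix C.

**Theorem 3.** *There are absolute constants $\delta_0,R>0$ such that the following holds. Let $d\ge1$, $\mathcal A=[0,1]^d$, $\gamma\in[0.9,1)$, and $\beta,\varepsilon>0$. Let $q$ be continuous and concave, and let $F$ be continuous with*

$$\|F\|_\infty\le\frac{\delta_0\,d}{(1-\gamma)\beta}.$$

*Then there is an episodic convex control problem, with $z\in\mathbb R^{3d}$ and all rewards after the first step bounded by $Rd/\beta$, such that:*

1. *$Q_\beta(s_0,\cdot)=q+F+\text{const}$;*
2. *$Q^B(s_0,\cdot)-q$ is $\varepsilon$-Lipschitz for every non-expansive backup $B$, including max.*

**Remark.** The returns after the first step are bounded by $Rd/((1-\gamma)\beta)$, so $F$ may be a constant fraction of this entire range. The landscape can have any number of local maxima separated by valleys of that depth. Taking $q$ linear and $F=-2q$ reverses the landscape.

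### 4.4 One Problem Is Rough at Every Unstable Temperature

The problems in Theorems 2 and 3 depend on $\beta$. Theorem 4 removes this dependence, so the roughness does not disappear as $\beta$ grows. The proof is in Appendix D.

**Theorem 4.** *Fix $\mathcal A$, $c$, $\gamma$ and $\varepsilon\in(0,1)$. Let $w:(0,\infty)\to(0,\infty)$ be nondecreasing with $w(0+)=0$. There is one $\varepsilon$-small steering problem, with $q(a)=a_1$ and real-analytic terminal rewards, whose landscape has the form $Q_\beta(s_0,a)=\Phi_\beta(a_1)$ and satisfies the following.*

*(a) For every $\beta$ with $\gamma G(c,\beta)>1$, the function $\Phi_\beta$ has a local maximum in every open interval of its domain and is monotone on none. At every point $x$,*

$$\limsup_{x'\to x}\frac{|\Phi_\beta(x')-\Phi_\beta(x)|}{w(|x'-x|)}=\infty .$$

*In particular, $a_1$ is constant along every continuous path on which $Q_\beta(s_0,\cdot)$ is nondecreasing.*

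*(b) For every $\beta$ with $\gamma G(c,\beta)<1$, the function $\Phi_\beta$ is Lipschitz.*

**Remark.** Take $\mathcal A=[0,1]$, $c(a)=a$, $\gamma>\sqrt3/2$ and $w(h)=1/\ln(e+1/h)$. For all large $\beta$, the landscape is then nowhere differentiable and nowhere Hölder continuous of any order. Yet it converges uniformly to $Q^*(s_0,\cdot)$ as $\beta\to\infty$, by Proposition 1. Every non-expansive backup gives a landscape whose slopes lie in $[1-\varepsilon,1+\varepsilon]$.

### 4.5 Relation to SD2 and SD3

SD2 restricts the softmax to a clipping window around the actor's action and estimates it from $K$ samples. If the window covers $\mathcal A$, the exact SD2 backup is the one studied here. The two critics of SD3 then have equal targets and share the same fixed point.

Theorem 2(a) also holds, for all sufficiently large $K$, for the expected value of the self-normalized $K$-sample estimator with a fixed positive sampling density on $\mathcal A$ (Appendix B.4). We do not analyze function approximation, or windows that move during training.

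## 5 Related Work

That softmax is not a non-expansion has long been known [5]. Asadi and Littman [6] give a finite MDP with several fixed points. Song et al. [7] and Pan et al. [1] bound the value error for discrete and continuous actions, respectively. These results concern values and convergence, and do not describe which landscapes can occur.

Ahmed et al. [8] observe that entropy can smooth policy objectives, and [9, 10] study smoothing by Gaussian noise. Jain et al. [11] document local optima in the landscapes of deterministic actors.

The closest negative results are the following. Wang, Herbert and Gao [12] obtain fractal policy objectives when the Lyapunov exponent exceeds $-\ln\gamma$, with a positive Hölder exponent determined by these two quantities. Dong et al. [13] obtain very complicated Q-functions from expanding dynamics. In our examples the open-loop dynamics are affine and non-expanding, the true landscape is concave, and any prescribed modulus of continuity can fail everywhere. Zhang, Chang and Gao [14] add bifurcating states to an MDP to make the maximum-entropy policy arbitrary. By Lemma 1, log-sum-exp cannot produce a nonconcave landscape in our class.

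Theorem 3 is similar in spirit to the theorem of Boldrin and Montrucchio [15], which realizes arbitrary smooth *policies* in concave dynamic programs at small discount factors. Our proofs borrow three classical devices: the bootstrap from linear to nonlinear instability (see [16]), the successive approximation in the proof of the open mapping theorem, and Weierstrass's lacunary series.

## 6 Conclusion

We have shown that, for $\gamma\ge0.9$ and actions in a cube, a sup-norm bound is essentially all that can be said about the softmax landscape at a given state of a convex control problem. The error can be any continuous function of nearly the permitted size. A smoothing theorem therefore needs further hypotheses, and $\gamma G<1$ is such a hypothesis for steering problems with small terminal rewards. It remains open to treat the critical case $\gamma G=1$, and to determine how rough the landscape can be when there is only one label.

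## Broader Impact

This work is theoretical. It suggests checking the action gradients of a softmax critic as well as its values, since accurate values can coexist with misleading gradients.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

The iterates are bounded by $\max\{\|V_0\|_\infty,\|r\|_\infty/(1-\gamma)\}$, and they tend to $0$ at the terminal label.

Suppose that, at every successor of a label $\ell$, they converge uniformly to a continuous limit that does not depend on $V_0$. By dominated convergence, the same holds for $Q_t$ at $\ell$. Since softmax is Lipschitz on bounded sets, it also holds for $V_t$ at $\ell$.

So if this property failed at some label, it would fail along an infinite path that avoids the terminal label. No such path exists. The limit is a fixed point, and it is unique because it does not depend on $V_0$.

The max and log-sum-exp backups give $\gamma$-contractions. Affine substitution, expectation and partial maximization preserve concavity. So does log-sum-exp over $\mathcal A$, by Prékopa's theorem that marginals of log-concave functions are log-concave [17]. Iterating from $V_0=0$ proves the last claim. $\square$

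### A.2 Proof of Theorem 1

(a) Take expectations under $\pi=\pi_{-c_\theta}$. Put $v=a_1-\mathbb Ea_1$ and $\psi=\ln\pi-\mathbb E\ln\pi$. The kernel is $\pi\cdot(1+\psi)$, so

$$|m_\theta(t,0,\dots,0)|^2=\big|\mathbb E[(1+\psi)e^{itv}]\big|^2=1+t^2\big((\mathbb E v\psi)^2-\mathbb Ev^2-\mathbb Ev^2\psi\big)+O(t^3).$$

Since $\partial_\theta\ln\pi=v$, differentiation gives $H'=-\mathbb Ev\psi$ and $H''=-\mathbb Ev^2\psi-\mathbb Ev^2$. The coefficient of $t^2$ is therefore $(H')^2+H''=(e^H)''/e^H$.

For any $E\subset\mathcal A$ of positive volume,

$$H\le\ln2+\pi(E)\ln|E|+(1-\pi(E))\ln|\mathcal A|.$$

Let $E$ be a thin slab on which $a_1$ is nearly maximal. Then $\pi(E)\to1$ as $\theta\to\infty$, and $|E|$ can be arbitrarily small. Hence $H\to-\infty$. A positive concave function on $\mathbb R$ is constant, so $e^H$ is not concave. Thus $(e^H)''(\theta)>0$ for some $\theta$.

(b) Under $\pi_{-c}$, the variables $\beta a_i$ are independent standard exponentials conditioned to be at most $\beta$. Let $\Gamma$ have the Gamma$(d)$ distribution. By dominated convergence,

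$$m(\beta\omega,\dots,\beta\omega)\ \to\ \mathbb E\big[(1+d-\Gamma)e^{i\omega\Gamma}\big]=\frac{1-i(d+1)\omega}{(1-i\omega)^{d+1}}.$$

At $\omega^2=1/(d+1)$, the squared modulus is $(d+2)\big(1+\tfrac1{d+1}\big)^{-(d+1)}$, which exceeds $(d+2)/e$. $\square$

## B Proof of Theorem 2

Write $\Lambda=\gamma G$ and $k=k_{-c}$. Expectations over $a$ are under $\pi_{-c}$, and $\bar c=c-\mathbb Ec$. One steering step acts on functions of $y$, up to a constant, by

$$Tf(y)=\operatorname{sm}_\beta\big(a\mapsto-c(a)+\gamma f(a-y)\big)-\operatorname{sm}_\beta(-c).$$

We have $T0=0$ and $T(f+b)=Tf+\gamma b$ for constants $b$. The linearization of $T$ at $0$ is

$$Lf(y)=\gamma\int_{\mathcal A}k(a)f(a-y)\,da .$$

It sends $e^{i\omega\cdot y}$ to $\gamma m(\omega)e^{-i\omega\cdot y}$. Since $k$ is real, $L^2$ multiplies $e^{i\omega\cdot y}$ by $\gamma^2|m(\omega)|^2$.

### B.1 Amplification

Let $\mathcal W$ be the Banach algebra of series $f=\sum_j b_je^{i\omega_j\cdot y}$, with distinct real frequency vectors $\omega_j$ and norm $\|f\|=\sum_j|b_j|<\infty$. Then $\|f\|_\infty\le\|f\|$ and $\|Lf\|\le\Lambda\|f\|$.

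Put $h_a=\gamma f(a-\cdot)$. The map $a\mapsto h_a$ is continuous into $\mathcal W$, with $\|h_a\|=\gamma\|f\|$, and

$$Tf=\frac{\mathbb E[(h_a-\bar c(a))e^{\beta h_a}]}{\mathbb E[e^{\beta h_a}]}.$$

For small $\|f\|$, we can expand the exponentials and invert the denominator in $\mathcal W$. With $\bar h_a=h_a-\mathbb Eh_a$, this gives

$$Tf=Lf+S(f)+O(\|f\|^3),\qquad S(f)=\beta\,\mathbb E[\bar h_a^2]-\tfrac{\beta^2}2\,\mathbb E[\bar c(a)\bar h_a^2].\tag{2}$$

In particular, $\|Tf-Lf\|\le C_0\|f\|^2$ whenever $\|f\|\le r_0$. All these constants depend only on $\beta$ and the oscillation of $c$.

For $\xi\in\mathbb R^d$, $\sigma>1$ and $u\in\mathbb R$, define

$$\varphi_{n,u}(y)=\sigma^{-n}\big(u\cos(\xi\cdot y)+4n^4\cos(\xi\cdot y/n^2)\big).$$

**Lemma 2.** *Let $\lambda=\gamma|m(\xi)|$, and suppose that $\sqrt\Lambda<\sigma<\lambda$. There are $\alpha_0,C>0$ and a sequence $\eta_n\to0$ such that, for all large even $n$ and all $u$ for which $\alpha=u(\lambda/\sigma)^n$ satisfies $|\alpha|\le\alpha_0$,*

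$$|T^n\varphi_{n,u}(0)-\alpha|\le C\alpha^2+\eta_n .$$

*The constants $\alpha_0$ and $C$ depend only on $C_0$, $r_0$ and a positive lower bound for $\sigma^2-\Lambda$.*

*Proof.* Let $\mu^2=(\sigma^2+\Lambda)/2$. Since $\sigma^2>\Lambda\ge\lambda>\sigma$, we have $1<\mu<\sigma$. For large $n$, continuity of $m$ gives $\gamma|m(\xi/n^2)|\le1$. Writing $\varphi=\varphi_{n,u}$, we get for $0\le t\le n$

$$\|L^t\varphi\|\le|\alpha|\lambda^{t-n}+4n^4\sigma^{-n}\le b\,\mu^{t-n},\qquad b=|\alpha|+4n^4(\mu/\sigma)^n .$$

Let $D=4C_0/(\mu^2-\Lambda)$ and $\alpha_0=\frac12\min\{1/D,r_0/2\}$. For large $n$, we have $Db\le1$ and $2b\le r_0$. We claim that

$$e_t:=\|T^t\varphi-L^t\varphi\|\le Db^2\mu^{2(t-n)}\qquad(0\le t\le n).$$

This is clear for $t=0$. If it holds for some $t<n$, then $\|T^t\varphi\|\le2b\mu^{t-n}\le r_0$, and

$$e_{t+1}\le\Lambda e_t+C_0\|T^t\varphi\|^2\le(\Lambda D+4C_0)\,b^2\mu^{2(t-n)}=Db^2\mu^{2(t+1-n)}.$$

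Finally, $|L^n\varphi(0)-\alpha|\le4n^4\sigma^{-n}$ because $n$ is even. The lemma follows with $C=2D$. $\square$

### B.2 Proof of Part (a)

We allow the stored variable $x$ to range over any compact convex set $X$.

**Blocks.** Let $u$ be a real-analytic function with $|u|\le1$ on $X$, and put $\kappa=\sup_X\|\nabla^2u\|+\sup_X|\nabla u|^2$. A *block* consists of $n$ steering steps from $y=0$, followed by the terminal reward

$$g(x,y)=\varphi_{n,u(x)}(y)-\kappa\sigma^{-n}|x|^2 .$$

Take $n\ge|\xi|\max_{\mathcal A}|a|$. The final position lies in the ball of radius $n\max_{\mathcal A}|a|$, on which $|\xi\cdot y|\le n^2$. There, the second derivative of $\sigma^ng$ in a direction $(v,v')$ is at most

$$\big(\|\nabla^2u\|+|\nabla u|^2-2\kappa\big)|v|^2+(2-4\cos1)(\xi\cdot v')^2\le0 .$$

So $g$ is concave. If $\kappa$ stays bounded as $n\to\infty$, then $g$ and its gradient tend to $0$ uniformly. Up to a constant, the softmax value at the start of the block is

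$$T^n\varphi_{n,u(x)}(0)-\gamma^n\kappa\sigma^{-n}|x|^2 .\tag{3}$$

**Mixtures.** Consider a class of problems with uniformly bounded rewards that is closed under drawing one of countably many members at entry. Call $F\in C(X)$ *realizable* in the class if it equals the expected softmax value at entry of some member, up to a constant.

**Lemma 3.** *Suppose that every $F\in C(X)$ with $\|F\|_\infty\le\delta$ is within $\delta/2$ of a realizable function. Then every $F\in C(X)$ with $\|F\|_\infty\le\delta/2$ is realizable.*

*Proof.* Put $F_1=2F$. Choose a realizable $W_j$ within $\delta/2$ of $F_j$, and put $F_{j+1}=2(F_j-W_j)$. Then $\|F_j\|_\infty\le\delta$ for all $j$, and $F=\sum_{j\ge1}2^{-j}W_j$. Draw the $j$-th problem with probability $2^{-j}$. $\square$

**Lemma 4.** *If $\Lambda>1$, there is $\delta>0$ such that, for all $X$ and $\varepsilon>0$, every $F\in C(X)$ with $\|F\|_\infty\le\delta$ is realizable by a mixture of blocks with $\varepsilon$-small terminal rewards. The number $\delta$ depends only on $\beta$, the oscillation of $c$, and a positive lower bound for $\Lambda-1$.*

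*Proof.* Take $\sigma=\Lambda^{3/4}$, and choose $\xi$ with $\lambda>\sigma$. Let $\delta_1=\min\{\alpha_0,1/(8C)\}$, with the constants of Lemma 2.

Given $\|F\|_\infty\le\delta_1$, choose a polynomial $P$ with $\|P\|_\infty\le\delta_1$ and $\|P-F\|_\infty\le\delta_1/8$ on $X$. Use the block with $u=(\sigma/\lambda)^nP$. For large even $n$, we have $|u|\le1$, and the terminal reward is $\varepsilon$-small. By Lemma 2, expression (3) is within $C\delta_1^2+o(1)\le\delta_1/4$ of $P$. Lemma 3 gives the claim with $\delta=\delta_1/2$. $\square$

Part (a) follows by taking $X=\mathcal A$ and realizing $F/\gamma$. $\square$

### B.3 Proof of Part (b)

Let $f$ and $\tilde f$ be $\tau$-Lipschitz on $\mathbb R^d$, with $\tau\le1$ and bounded difference. Each function on the segment between them has oscillation at most $\tau\operatorname{diam}\mathcal A$ on any translate of $\mathcal A$. By Eq. (1), the corresponding kernel is within $C_1\tau$ of $k$ in $L^1$. Integrating along the segment gives

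$$\|Tf-T\tilde f-L(f-\tilde f)\|_\infty\le C_1\tau\|f-\tilde f\|_\infty .\tag{4}$$

Hence $T$ multiplies such distances by at most $C_2=\|k\|_1+C_1$. Comparing $f$ with its translates shows that $Tf$ is $C_2\tau$-Lipschitz.

The operator $L^2$ is convolution with an $L^1$ function whose Fourier transform has supremum $\Lambda^2<1$. The spectral radius formula in $L^1(\mathbb R^d)$ states that $\|p^{*n}\|_1^{1/n}\to\sup|\hat p|$ [18]. So $L^N$ has sup-norm operator norm at most $1/4$ for some even $N$.

For $\varepsilon_0\le C_2^{-N}$ and $\varepsilon_0$-Lipschitz $f,\tilde f$, we may apply Eq. (4) $N$ times. After decreasing $\varepsilon_0$, we get

$$\|T^Nf-T^N\tilde f\|_\infty\le\big(\tfrac14+C_3\varepsilon_0\big)\|f-\tilde f\|_\infty\le\tfrac12\|f-\tilde f\|_\infty .$$

Applied to translates, this shows that $T^N$ preserves the class of $\varepsilon_0$-Lipschitz functions. Therefore $\|T^nf-T^n\tilde f\|_\infty\le C_2^N\|f-\tilde f\|_\infty$ for every $n$.

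Extend $g_j(x,\cdot)$ to $\mathbb R^d$ by projecting $y$ onto its convex domain. Take $f=g_j(x,\cdot)$ and $\tilde f=g_j(x',\cdot)$. The value of each mode is then $C_2^N\varepsilon$-Lipschitz in $x$, and so is their average. $\square$

### B.4 The $K$-Sample Estimator

For fixed samples, the self-normalized estimator is a softmax with respect to a finite measure on $\mathcal A$. Thus Eq. (2) holds for it with the same constants, and it still holds after averaging over the samples. The averaged backup lies between the infimum and supremum, commutes with constants, and is Lipschitz on bounded sets.

Its multiplier $m_K$ is the Fourier transform of a real signed measure of total mass $1$. The proofs of convergence in Lemma 1 and of Lemmas 2–4 therefore apply with $m_K$ in place of $m$. The strong law and bounded convergence give $m_K(\xi)\to m(\xi)$ for each $\xi$. Hence $\gamma G>1$ implies $\gamma\sup|m_K|>1$ for all large $K$. $\square$

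## C Proofs for Section 4.3

### C.1 Proof of Proposition 1

Since $\operatorname{sm}_\beta\le\max$, we have $V_\beta\le V^*$. For the other direction, let

$$\operatorname{mm}(h)=\frac1\beta\ln\Big(\frac1{|\mathcal A|}\int_{\mathcal A}e^{\beta h}\Big).$$

The quantity $\beta(\operatorname{sm}_\beta h-\operatorname{mm}h)$ is the relative entropy of $\pi_h$ with respect to the uniform distribution, so it is nonnegative.

Let $h$ be concave with oscillation at most $W$. Shrink $\mathcal A$ towards a maximizer of $h$ by a factor $t\in(0,1]$. On the resulting set, $h\ge\max h-tW$. Therefore

$$\max h-\operatorname{mm}h\le tW+\frac d\beta\ln\frac1t .$$

For $t=\min\{1,d/(\beta W)\}$, the right side is at most $b=(d/\beta)(1+\ln\max\{1,\beta W/d\})$.

Put $E=\sup(V^*-V_\beta)$. Monotonicity of $\operatorname{mm}$ gives $V_\beta\ge\operatorname{mm}(Q^*-\gamma E)\ge V^*-b-\gamma E$. Hence $E\le b/(1-\gamma)$ and $0\le Q^*-Q_\beta\le\gamma E$. $\square$

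### C.2 Proof of Theorem 3

The plan is to sustain a ripple for about $1/(1-\gamma)$ steps. Its second-order effect adds a fixed amount of value in each round, and Lemma 4 lets us switch it on or off as a function of $x$.

In Steps 1–4, the action is scalar, $\beta=1$, $c(a)=Ra$ on $[0,1]$, and $x\in X=[0,1]^d$. Implied constants are absolute, and in particular uniform over $\gamma\in[0.9,1)$.

**Step 1: the second-order effect is positive.** Let $\xi=R/\sqrt2$ and $\chi=\mathbb Ee^{i\xi a}$. Write $\langle f\rangle$ for the mean of a $2\pi/\xi$-periodic function. If $f$ is a sinusoid of frequency $\xi$ and amplitude $b$, Eq. (2) gives $\langle S(f)\rangle=\gamma^2b^2M$, where

$$M=\tfrac12\mathbb E|e^{i\xi a}-\chi|^2-\tfrac14\mathbb E\big[\bar c\,|e^{i\xi a}-\chi|^2\big].$$

As $R\to\infty$, the variable $Ra$ tends to a standard exponential. In the limit,

$$\chi=(1-i/\sqrt2)^{-1},\qquad |\chi|^2=\operatorname{Re}\chi=\tfrac23,\qquad \mathbb E[\bar c\,e^{i\xi a}]=\chi^2-\chi .$$

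The two expectations in $M$ thus tend to $1/3$ and $4/9$, so $M\to1/18$. By Appendix A.2, $|m(\xi)|\to2/\sqrt3$. Fix $R\ge1$ so large that $M\ge1/20$ and $0.9\,|m(\xi)|\ge1.03$.

Then $\lambda=\gamma|m(\xi)|\ge1.03$. Lemma 4 therefore holds with an absolute constant $\delta$.

**Step 2: a round that reproduces the ripple.** Fix an even $n_0$ with $1.03^{n_0}\ge3$. Let $f_0=\alpha\cos\xi y$ and $f_t=T^tf_0$, which are periodic. For $t\le n_0$ and small $\alpha>0$, Eq. (2) gives $f_t=L^tf_0+O(\alpha^2)$ in $\mathcal W$. Since $\langle Lf\rangle=\gamma\langle f\rangle$,

$$\langle f_{t+1}\rangle=\gamma\langle f_t\rangle+\gamma^2M\lambda^{2t}\alpha^2+O(\alpha^3).$$

Let $b_0$ and $b_1$ be the Fourier coefficients of $f_{n_0}$ at frequencies $0$ and $\xi$. Then

$$b_0\ge\gamma^{n_0+1}M\alpha^2-O(\alpha^3),\qquad |b_1|\ge\tfrac32\alpha-O(\alpha^2).$$

Fix an absolute $\alpha\le\delta$ so small that $\Delta:=\gamma b_0$ is at least a positive absolute constant and $\nu:=\alpha/(\gamma|b_1|)\le1$.

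Let $\zeta$ be a random variable on $[0,2\pi/\xi)$ with density proportional to $1+\nu\cos(\xi\zeta+\arg b_1)$. Averaging over $\zeta$ removes all higher harmonics:

$$\mathbb Ef_{n_0}(y+\zeta)=b_0+\nu|b_1|\cos\xi y .$$

A *round* consists of one zero-reward step $y'=y+\zeta$, followed by $n_0$ steering steps. Up to a constant that does not depend on $f$, its backup is $Uf(y)=\gamma\,\mathbb E(T^{n_0}f)(y+\zeta)$. We have shown that

$$U0=0,\qquad Uf_0=f_0+\Delta,\qquad U(f+b)=Uf+\gamma^{n_0+1}b\quad\text{for constants }b.$$

**Step 3: accumulation.** Take $J=\lceil1/(1-\gamma)\rceil$, so that $\gamma^J\ge0.9^{11}$. For $s\in[0,1]$, define $\Psi(s)=U^J(sf_0)(0)$. This function is bounded, $\Psi(0)=0$, and

$$\Psi(1)=\alpha+\Delta\sum_{j<J}\gamma^{(n_0+1)j}\ \ge\ \frac{\delta_2}{1-\gamma}$$

for an absolute $\delta_2>0$.

Let $s:X\to[0,1]$ be continuous. Run $J$ rounds from $y=0$, after which $y$ lies in a compact interval $Y$. Now store $(x,y)$, start a fresh scalar position at $0$, and apply Lemma 4 on $X\times Y$ to realize $s(x)f_0(y)$. We use $\varepsilon'$-small terminal rewards, where $\varepsilon'\le1$ is chosen in Step 5. The resulting problem realizes $\Psi\circ s$.

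**Step 4: arbitrary functions.** Let $F\in C(X)$ satisfy $0\le F\le\Psi(1)$. For $j=1,\dots,N$, let $s_j$ be the function $NF/\Psi(1)-j+1$ clipped to $[0,1]$. At each $x$, at most one $s_j(x)$ lies outside $\{0,1\}$. Hence

$$\Big\|\frac1N\sum_{j=1}^N\Psi\circ s_j-F\Big\|_\infty\le\frac{2\|\Psi\|_\infty}N .$$

Realizability ignores constants. So every continuous function of norm at most $\Psi(1)/2$ is a uniform limit of functions realizable by mixtures of the problems in Step 3. By Lemma 3, every continuous function of norm at most $\Psi(1)/4$ is realizable.

**Step 5: general $d$ and $\beta$.** Set $\delta_0=0.9\,\delta_2/4$. Step 4 realizes $\beta F/(\gamma d)$ at inverse temperature $1$. Dividing all rewards by $\beta$ realizes $F/(\gamma d)$ at inverse temperature $\beta$.

At $s_0$, pay $q(a)$ and store $x=a$. Then run $d$ independent copies of this problem, let action coordinate $i$ drive copy $i$, and add their rewards. The copies share $x$, and each has two further coordinates. The product problem is convex and episodic, and its rewards after the first step are bounded by $Rd/\beta$.

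Softmax is additive over the action coordinates. The sum of the values of the copies is therefore a fixed point, and by Lemma 1 it is the only one. This proves the first claim.

The variable $x$ affects no other coordinate, and the later rewards are $(d\varepsilon'/\beta)$-Lipschitz in $x$. A non-expansive backup gives a $\gamma$-contraction, so its value is $d\varepsilon'/((1-\gamma)\beta)$-Lipschitz in $x$. Taking $\varepsilon'$ small proves the second claim. $\square$

## D Proof of Theorem 4

**Construction.** Let $X$ be the projection of $\mathcal A$ onto its first coordinate, and let the terminal rewards depend on the stored action only through $x=a_1$.

List the rational pairs $(\xi,\sigma)$ with $\sigma>1$ as $(\xi_j,\sigma_j)_{j\ge1}$, so that each pair occurs infinitely often. Mode $j$ has probability $p_j\propto1/j!$, so that $\sum_{i>j}p_i=o(p_j)$. It runs the block with parameters $\xi_j,\sigma_j,n_j$ and $u(x)=\sin(N_jx)$.

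Let $W_j(\beta,x)$ denote expression (3) for this block. It is jointly continuous in $(\beta,x)$. Up to a constant,

$$\Phi_\beta(x)=x+\gamma\sum_jp_jW_j(\beta,x).$$

We choose $N_j$ and then $n_j$, recursively in $j$. First take $N_j$ so large that $h_j=4\pi/N_j$ satisfies the following:

- $h_j\le1/j$ and $w(h_j)\le p_j/j$;
- for every $\beta\in[1/j,j]$, the function $x+\gamma\sum_{i<j}p_iW_i(\beta,x)$ has oscillation at most $p_j/j$ on each interval of length $h_j$.

The second condition can be met by uniform continuity. Then take an even $n_j\ge j$ so large that the terminal reward is concave and $(\varepsilon/j)$-small, and the last term of (3) is at most $1/j$ in absolute value. Since rewards are uniformly bounded, $|W_j|\le C_4$ for a constant $C_4$ that does not depend on $j$ or $\beta$.

**Part (a).** Fix $\beta$ with $\Lambda=\gamma G(c,\beta)>1$. Since $m$ is continuous, some rational pair satisfies $\sqrt\Lambda<\sigma<\lambda=\gamma|m(\xi)|$. Let $j\to\infty$ through the indices of this pair.

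With the constants of Lemma 2, put $\alpha=\min\{\alpha_0,1/(4C)\}$ and $u_j=\alpha(\sigma/\lambda)^{n_j}$. For large $j$ we have $u_j\in(0,1)$, and Lemma 2 gives

$$T^{n_j}\varphi_{n_j,u_j}(0)-T^{n_j}\varphi_{n_j,0}(0)\ge\tfrac34\alpha-o(1).$$

Every interval of length $h_j$ in $X$ contains points $x_1<x_2<x_3$ at which $\sin(N_jx)$ equals $0$, $u_j$ and $0$, respectively. Split $\Phi_\beta$ into the terms before, at and after index $j$. For $i\in\{1,3\}$ and large $j$,

$$\Phi_\beta(x_2)-\Phi_\beta(x_i)\ \ge\ \gamma p_j\big(\tfrac34\alpha-o(1)\big)-\frac{p_j}j-2C_4\sum_{l>j}p_l\ \ge\ \frac{\gamma\alpha p_j}2 .$$

So every open interval contains a local maximum of the continuous function $\Phi_\beta$, and $\Phi_\beta$ is monotone on none.

Given $x\in X$, choose the interval of length $h_j$ to contain $x$. One of $x_1,x_2$ is then a point $x'$ with $|\Phi_\beta(x')-\Phi_\beta(x)|\ge\gamma\alpha p_j/4$. Since $w(|x'-x|)\le p_j/j$, the quotient in the theorem is at least $\gamma\alpha j/4$, which tends to infinity.

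Finally, suppose that $a_1$ changes along a continuous path on which $\Phi_\beta(a_1)$ is nondecreasing. The path first hits the intermediate values of $a_1$ in order. So $\Phi_\beta$ is monotone on the interval between the starting value and a later value, which is a contradiction.

**Part (b).** Fix $\beta$ with $\gamma G(c,\beta)<1$. For all but finitely many $j$ we have $\varepsilon/j\le\varepsilon_0$, and Appendix B.3 bounds the Lipschitz constants of these $W_j(\beta,\cdot)$ uniformly. Each remaining mode applies finitely many backups to a Lipschitz terminal reward. Its value is Lipschitz in $x$, because softmax is Lipschitz on bounded sets. Hence $\Phi_\beta$ is Lipschitz. $\square$
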